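\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bits}{bits}
\DeclareMathOperator{\df}{def}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{frontmatter}
\title{A conditional lower bound for certifying data completion via geometric separation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Incomplete data made up of two differently structured components can often be restored by $\ell^1$ minimization over two frames. King and Murphy proved that this succeeds when the joint concentration $\kappa$ of the $s$ significant coefficients is below $1/2$. Linear programming estimates $\kappa$ within a factor $\sqrt{s}$. This note shows that, under the randomized exponential time hypothesis, no polynomial-time algorithm achieves a factor $s^{2/5-\varepsilon}$. No such algorithm can even distinguish $\kappa\le s^{-2/5+\varepsilon}$ from $\kappa\ge 9/10$, where completion fails. This holds for two nearly mutually unbiased orthonormal bases and $s$ missing pixels, even when separation alone and completion alone are both guaranteed to succeed. In the hard examples, $s$ is subpolynomial in the dimension.
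\end{abstract}
\end{frontmatter}

Let $\Phi_1,\Phi_2$ be the analysis operators of two Parseval frames for a Hilbert space $\cH=\cH_K\oplus\cH_M$, and let $P_K$ be the orthogonal projection onto the known part $\cH_K$. Sparsity in frames can be used to separate data into components \cite{DK}, to fill in missing data \cite{KKZ}, or to do both at once \cite{ESQD}. For the combined task with data $x^0=x_1^0+x_2^0$, one solves
\begin{equation}\label{prog}
\min_{(x_1,x_2)}\ \|\Phi_1x_1\|_1+\|\Phi_2x_2\|_1\quad\text{s.t.}\quad P_K(x_1+x_2)=P_Kx^0 .
\end{equation}
King and Murphy \cite{KM} bound the error of \eqref{prog} by $2\delta/(1-2\kappa)$. Here $\delta$ is the $\ell^1$ mass of the coefficients outside index sets $\Lambda_1,\Lambda_2$, and $\kappa<1/2$ is the joint concentration of these sets. Do, Levie and Kutyniok \cite{DLK} report that they found no way to apply this theorem in practice. They, and later Do \cite{Do}, work instead with cluster coherences, which are computable upper bounds for $\kappa$. We ask how much any efficiently computable substitute for $\kappa$ must lose.

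In finite dimensions, $\kappa$ is the containment ratio of two zonotopes, the inner one having $s=|\Lambda_1|+|\Lambda_2|$ generators. By \cite[Theorem 15]{KSA}, the linear program of Sadraddini and Tedrake \cite{ST} therefore has a value between $\kappa$ and $\sqrt s\,\kappa$. Related verifiable conditions appear in \cite{JN}, and sampling algorithms for containment in \cite{ERRS}. In the other direction, exact zonotope containment \cite{KA} and the exact null space constant over all supports of a given size \cite{TP} are hard to compute. Inapproximability is known for the sparsest vector \cite{BGLR} and the $\ell^1$--$\ell^2$ distortion \cite{Bh} of a subspace. We are not aware of a published lower bound for $\kappa$ that is a fixed power of $s$. The theorem below gives the power $2/5$. It assumes the \emph{randomized exponential time hypothesis}, which by the sparsification lemma \cite{IPZ} implies that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\ell$ clauses in time $2^{o(\ell)}$.

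\begin{thm}\label{main}
Assume the randomized exponential time hypothesis and fix $0<\varepsilon<2/5$. Consider inputs consisting of two orthonormal bases $\Phi_1,\Phi_2$ of $\cH=\R^n$, given as rational matrices, a subspace $\cH_M$ spanned by $s$ coordinate vectors, and index sets with $|\Lambda_1|+|\Lambda_2|=s$. Let
\begin{equation}\label{kappa}
\kappa=\sup_{\substack{(h_1,h_2)\neq0\\ h_1+h_2\in\cH_M}}
\frac{\|\one_{\Lambda_1}\Phi_1h_1\|_1+\|\one_{\Lambda_2}\Phi_2h_2\|_1}{\|\Phi_1h_1\|_1+\|\Phi_2h_2\|_1},
\end{equation}
and let $\kappa_{\rm sep}$, $\kappa_1$, $\kappa_2$ be this supremum restricted to $h_1+h_2=0$, to $h_2=0$, and to $h_1=0$, respectively. Suppose the input is promised to satisfy
\begin{equation}\label{promise}
\max\{\kappa_{\rm sep},\kappa_1,\kappa_2\}\le\frac1s,\qquad
\max_{i,j}|(\Phi_1\Phi_2^*)_{ij}|\le n^{-1/2+\varepsilon}.
\end{equation}
Then no bounded-error randomized algorithm, running in time polynomial in the input length, distinguishes for all large $s$ between
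\[
\text{\rm(i)}\quad\kappa\le s^{-2/5+\varepsilon}\qquad\text{and}\qquad\text{\rm(ii)}\quad\kappa\ge 9/10 .
\]
\end{thm}

The substitution $(h_1,h_2)=(y+P_Kx,-x)$, with $y\in\cH_M$, turns \eqref{kappa} into the joint concentration of \cite{KM}. The numbers $\kappa_{\rm sep}$ and $\kappa_i$ govern separation with nothing missing and completion with the single basis $\Phi_i$. Thus \eqref{promise} guarantees success in each of these problems. In case (i), the combined program succeeds too, with error at most $(2+o(1))\delta$.

In case (ii), it fails on data with $\delta=0$. Indeed, take $(h_1,h_2)$ with ratio above $1/2$ in \eqref{kappa} and put $x_i^0=\Phi_i^*\one_{\Lambda_i}\Phi_ih_i$. The feasible pair $(x_1^0-h_1,x_2^0-h_2)$ has a smaller objective than $(x_1^0,x_2^0)$. Since $\kappa_{\rm sep}<1/2$, no decomposition of $x^0$ does, so every minimizer fills in the missing pixels incorrectly. Under the hypothesis, then, every polynomial-time sufficient condition for exact completion by \eqref{prog} rejects some inputs with $\kappa\le s^{-2/5+\varepsilon}$. Likewise, neither $\kappa$ nor zonotope containment with $s$ inner generators can be approximated in polynomial time within $s^{2/5-\varepsilon}$, for any $\varepsilon>0$.

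The proof encodes a formula by a subspace of $\ell^1$ and a random linear functional on it. For a large parameter $G$, the mean absolute value of the functional detects satisfiability with a gap of about $G^2$, although its coefficients have variance only about $G$. Hence $s=G\cdot(G^2)^2=G^5$ samples preserve the gap. The gap can be the square of the variance because of the function built in Step 1.

\begin{proof}
Logarithms are to base $2$, expectations over finite sets are uniform, and asymptotic notation refers to $\ell\to\infty$. For a subspace $E\subset\R^N$ and a matrix $T\in\R^{s\times N}$, write
\[
\|T\|_E=\max\{\|Tx\|_1:x\in E,\ \|x\|_1\le1\}.
\]
Given a 3-CNF formula with $\ell$ clauses, Steps 1--5 construct, in randomized time $2^{o(\ell)}$, a rational subspace $E$ and a rational matrix $T$ with $s\ge\ell$ rows and entries of size at most $2^{o(\ell)}$. For large $\ell$, with probability at least $9/10$,
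\begin{equation}\label{gap}
\begin{aligned}
\|T\|_E&\ge48&&\text{if the formula is satisfiable},\\
\|T\|_E&\le s^{-2/5+\varepsilon}&&\text{if it is not}.
\end{aligned}
\end{equation}
Step 6 converts $(E,T)$ into a completion problem.

\medskip\noindent\emph{Step 1: a large function with small averages.}
Let $t$ be the largest even integer not exceeding $\frac12\log\log\ell$, and put $R=2^{t^2/4}$. Let $\Gamma$ be the additive group of $t\times t$ matrices over $\F_2$, so that $|\Gamma|=R^4$. For $u\in U=\F_2^t\setminus\{0\}$, let $\Gamma_u=\{uy^{\mathsf T}:y\in\F_2^t\}$. Define
\[
z(Y)=R^{-2}\sum_{g\in\Gamma\text{ singular}}(-1)^{\tr(gY)},\qquad Y\in\Gamma .
\]
Assign to each singular $g$ one vector $u\in U$ with $gu=0$, and let $z_u$ be the part of this expression assigned to $u$. Since $\tr(guy^{\mathsf T})=y^{\mathsf T}gu$, the function $z_u$ is invariant under translation by $\Gamma_u$. By orthogonality of characters,
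\begin{equation}\label{z1}
z=\sum_{u\in U}z_u,\qquad \E z^2\le1,\qquad \E z_u^2\le1,\qquad |z_u|\le R^2 .
\end{equation}
The average $\bar z_u(Y)=\E_{Y'\in\Gamma_u}z(Y+Y')$ retains exactly the characters with $gu=0$. These $g$ are all singular and form a subgroup, so $\bar z_u\ge0$ and
\begin{equation}\label{z2}
\E|\bar z_u|=R^{-2}.
\end{equation}

The function $z$ itself is much larger. By M\"obius inversion in the lattice of subspaces \cite[Section 3.10]{St},
\[
\one[g\text{ invertible}]=\sum_{\mathcal S\subset\ker g}(-1)^{\dim\mathcal S}\,2^{\binom{\dim\mathcal S}{2}} .
\]
Let $Y$ be invertible. For a proper subspace $\mathcal S$, the form $g\mapsto\tr(gY)$ is nonzero on $\{g:g\mathcal S=0\}$, as one sees by taking $g=yf^{\mathsf T}$ with $0\ne f\perp\mathcal S$. Only $\mathcal S=\F_2^t$ therefore contributes to the character sum over invertible $g$, and this sum has absolute value $2^{t(t-1)/2}$. The sum over all $g$ vanishes, so $|z(Y)|=2^{-t/2}$. The proportion of invertible matrices is $\prod_{i=1}^t(1-2^{-i})>1/4$, whence
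\begin{equation}\label{z3}
\E|z|\ge2^{-t/2}/4 .
\end{equation}

\medskip\noindent\emph{Step 2: the subspace.}
Put
\[
m=|U|,\quad r=\lceil\log\ell\rceil,\quad k=r^2,\quad d=k^m,\quad G=R^r,\quad q=G^{10d}.
\]
Since $m\le\sqrt{\log\ell}$, $\log k=O(t)$ and $\log R=t^2/4$, we have
\begin{equation}\label{sizes}
\ell,\ m^r,\ k^r,\ 2^{tr}=G^{o(1)},\qquad d,\ \log G,\ \log q=\ell^{o(1)} .
\end{equation}
Let $\cP$ be the $d$-dimensional space of polynomials over $\F_q$ in the variables $(w_u)_{u\in U}$, of degree less than $k$ in each variable. Let $\cP_0$ consist of those with coefficients in the subfield $\F_R$. Fix a bijection $\bits:\cP_0\to\{0,1\}^{d\log R}$, whose values we regard as real vectors. Choose $b$ with $5\ell\le2^bd\log R<10\ell$.

A clause is true exactly when its three literals, minus two new Boolean variables, can be made to sum to $1$. The formula thus becomes a system of integer linear equations in at most $5\ell$ Boolean variables. After adding unused variables, write it as
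\begin{equation}\label{system}
A\,(\bits X_a)_{a\in\{0,1\}^b}=\tau,\qquad X_a\in\cP_0 .
\end{equation}
Each row of $A$ has $\ell^1$ norm at most $5$. We extend any list $(X_a)$ of polynomials, or of tuples of polynomials, multilinearly:
\[
X_p=\sum_{a\in\{0,1\}^b}\ \prod_{j=1}^b(p_j+a_j+1)\,X_a,\qquad p\in\F_q^b .
\]

A \emph{line} is a pair $(a,e)\in\{0,1\}^b\times\F_q^b$. Its labels are the polynomials $\varphi(\lambda)$ of degree at most $b$ with coefficients in $\cP$ and with $\varphi(0)\in\cP_0$.

A \emph{slice} is a tuple $\sigma=((u_i,\gamma_i))_{i=1}^r\in(U\times\F_R)^r$. For $P\in\cP$, let $P|_\sigma$ be the $r$-tuple whose $i$th entry is $P$ with $\gamma_i$ substituted for $w_{u_i}$. The labels of $\sigma$ are the lists $S=(S_a)_{a\in\{0,1\}^b}$ of $r$-tuples $S_a=(S_a^1,\dots,S_a^r)$, where $S_a^i$ is a polynomial over $\F_R$ in $(w_u)_{u\ne u_i}$, of degree less than $k$ in each variable.

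The space $\R^N$ has one coordinate for each line or slice together with one of its labels. We describe $x\in\R^N$ by real signed measures $\alpha_{a,e}$ and $\beta_\sigma$ on the label sets, normalized by
\[
x_{a,e,\varphi}=\alpha_{a,e}(\varphi)/(2q)^b,\qquad x_{\sigma,S}=\beta_\sigma(S)/(mR)^r .
\]
Thus $\|x\|_1=\E_{a,e}\|\alpha_{a,e}\|_1+\E_\sigma\|\beta_\sigma\|_1$. Let $E$ be defined by the following homogeneous linear conditions.
\begin{enumerate}
\item[(a)] For $\lambda\in\F_q\setminus\{0\}$, the image of $\alpha_{a,e}$ under $\varphi\mapsto(\varphi(\lambda),\varphi(0))$ depends only on $a$ and $p=a+\lambda e$. Call it $\nu_{a,p}$.
\item[(b)] The first marginal of $\nu_{a,p}$ does not depend on $a$. Call it $\mu_p$.
\item[(c)] For each $p$ and each $P\in\cP$, the real vector
\[
\pi_{p,P}=\Big(\sum_{X\in\cP_0}\nu_{a,p}(P,X)\bits X\Big)_{a\in\{0,1\}^b}
\]
satisfies $A\pi_{p,P}=\mu_p(P)\,\tau$.
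\item[(d)] For each $\sigma$ and $p$, the image of $\beta_\sigma$ under $S\mapsto S_p$ equals the image of $\mu_p$ under $P\mapsto P|_\sigma$.
\end{enumerate}
A slice has $R^{2^brd/k}\le2^{10\ell/r}$ labels. By \eqref{sizes}, the numbers of slices, lines, line labels and conditions are at most $2^{\ell^{o(1)}}$. Hence $N=2^{o(\ell)}$, and a basis of $E$ can be computed in time $2^{o(\ell)}$.

If $(X_a)$ solves \eqref{system}, take unit point masses at the labels $\varphi(\lambda)=X_{a+\lambda e}$ and $S=(X_a|_\sigma)_a$. This gives a vector $x^{\rm sat}\in E$ with $\|x^{\rm sat}\|_1=2$, for which $\mu_p$ is the unit point mass at $X_p$.

\medskip\noindent\emph{Step 3: an unsatisfiable formula forces small atoms.}
Taking $\lambda=1$ in (a) gives $\E_p\|\mu_p\|_1\le\|x\|_1$ for every $x\in E$. We show that, if \eqref{system} has no solution, then also
\begin{equation}\label{atoms}
\E_p\|\mu_p\|_\infty\le5\cdot2^b\sqrt{b/(q-1)}\;\|x\|_1 .
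\end{equation}
For a signed measure $\nu$, let $\df(\nu)=\|\nu\|_1-\|\nu\|_\infty$. This is the $\ell^1$ distance from $\nu$ to the multiples of point masses, so it does not increase on taking images. Moreover,
\[
\df(\nu)^2\le\|\nu\|_1\big(\|\nu\|_1-\|\nu\|_\infty\big)\le\sum_{i\ne j}|\nu(i)||\nu(j)| .
\]
Put $D_{a,p}=\max_P\df(\nu_{a,p}(P,\cdot))$. We apply these two facts to the restrictions of $\alpha_{a,e}$ to the sets $\{\varphi:\varphi(\lambda)=P\}$ and obtain, for $\lambda\ne0$,
\[
D_{a,a+\lambda e}^2\le\sum_{\substack{\varphi\ne\varphi'\\ \varphi(\lambda)=\varphi'(\lambda)}}|\alpha_{a,e}(\varphi)|\,|\alpha_{a,e}(\varphi')| .
\]
Two distinct labels agree at no more than $b$ values of $\lambda$. For uniform $e$, the point $a+\lambda e$ is uniform. Averaging over $\lambda$, using Jensen's inequality and then averaging over $e$ gives
\begin{equation}\label{defect}
\E_pD_{a,p}\le\sqrt{b/(q-1)}\;\E_e\|\alpha_{a,e}\|_1 .
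\end{equation}

Now fix $p$ and $P$. For each $a$, let $X_a$ maximize $|\nu_{a,p}(P,\cdot)|$, and put $\pi'=(\bits X_a)_a$. By (b), block $a$ of $\pi_{p,P}-\mu_p(P)\pi'$ equals
\[
\sum_{X\ne X_a}\nu_{a,p}(P,X)(\bits X-\bits X_a),
\]
so its entries are at most $D_{a,p}$ in absolute value. As $A\pi'-\tau$ is a nonzero integer vector, (c) yields
\[
|\mu_p(P)|\le\|\mu_p(P)(A\pi'-\tau)\|_\infty=\|A(\mu_p(P)\pi'-\pi_{p,P})\|_\infty\le5\sum_aD_{a,p}.
\]
Together with \eqref{defect}, this proves \eqref{atoms}.

\medskip\noindent\emph{Step 4: a random functional with gap $G^{2-o(1)}$.}
For each $i\le r$, choose independently and uniformly two points $v^i,\tilde v^i\in\F_R^U$, a matrix $Y_i\in\Gamma$, and functions $\theta^i_u:\F_q\to\Gamma_u$ for $u\in U$. Let $w^{i,u}$ be the point $v^i$ with its coordinate $u$ replaced by $\tilde v^i_u$. Choose also an independent uniform $p\in\F_q^b$. For $P\in\cP$ and $x\in E$, define
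\[
Z(P)=\prod_{i=1}^rz\Big(Y_i+\sum_{u\in U}\theta^i_u\big(P(w^{i,u})\big)\Big),\qquad
\psi(x)=\sum_{P\in\cP}\mu_p(P)Z(P).
\]
Given everything except the $Y_i$, the $r$ arguments of $z$ are independent and uniform. By \eqref{z1}, \eqref{z3} and \eqref{sizes}, it follows that $\E Z(P)^2\le1$ and, for a satisfiable formula,
\begin{equation}\label{yes}
\E\,\psi(x^{\rm sat})^2\le1,\qquad \E|\psi(x^{\rm sat})|\ge\zeta:=(2^{-t/2}/4)^r=G^{-o(1)} .
\end{equation}

We claim that every fixed signed measure $\mu$ on $\cP$ satisfies
\begin{equation}\label{key}
\E\Big|\sum_P\mu(P)Z(P)\Big|\le\big((3m^4k^2)^r+\sqrt r\,\big)G^{-2}\|\mu\|_1+G^{4d}\|\mu\|_\infty .
\end{equation}
To prove this, we remove pieces from $\mu$ one at a time. Let $\mu'$ be what remains, and suppose that $\|\mu'\|_1>G^{4d}\|\mu\|_\infty$. Choose an affine subspace $\cA\subset\cP$ of the largest codimension $j$ for which
\[
|\mu'|(\cA)\ge G^{-4j}\|\mu'\|_1 .
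\]
The whole space qualifies and no single point does, so $\cA$ exists and has positive dimension. Remove the restriction $\nu$ of $\mu'$ to $\cA$. By maximality of $j$,
\begin{equation}\label{spread}
|\nu|(\cA')\le G^{-4}\|\nu\|_1\quad\text{for every affine hyperplane }\cA'\text{ of }\cA .
\end{equation}
The process ends with pieces of disjoint support and a remainder of mass at most $G^{4d}\|\mu\|_\infty$. Since $\E|Z(P)|\le1$, the remainder accounts for the last term of \eqref{key}. It suffices to prove \eqref{key}, without that term, for a single piece $\nu$.

Fix a nonzero difference $\Delta$ of two elements of $\cA$, and condition on all the points $v^i,\tilde v^i$. Call $i$ \emph{good} if $\Delta(w^{i,u})\ne0$ for some $u$, and in that case fix one such $u=u(i)$. Let $I$ be the set of good indices. Let $\bar Z(P)$ be the average of $Z(P)$ over the functions $\theta^i_{u(i)}$, $i\in I$. This averaging replaces $z$ by $\bar z_{u(i)}$ in every good factor, so \eqref{z2} gives
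\[
\E|\bar Z(P)|\le R^{-2|I|}.
\]
Suppose that $P(w^{i,u(i)})\ne P'(w^{i,u(i)})$ for all $i\in I$. Then $Z(P)-\bar Z(P)$ and $Z(P')-\bar Z(P')$ are independent and centered, given everything except the averaged functions. For all other pairs, the expectation of their product is at most $1$ in absolute value. Evaluation at $w^{i,u(i)}$ is nonconstant on $\cA$, so by \eqref{spread} these other pairs have total $|\nu|\otimes|\nu|$ mass at most $rG^{-4}\|\nu\|_1^2$. By the Cauchy--Schwarz inequality, still conditionally on the points,
\begin{equation}\label{piece}
\E\Big|\sum_P\nu(P)Z(P)\Big|\le\big(R^{-2|I|}+\sqrt r\,G^{-2}\big)\|\nu\|_1 .
\end{equation}

We next bound the probability that $i$ is not good. Each of the $m$ expressions $\Delta(w^{i,u})$ is a nonzero polynomial in the $2m$ coordinates of $(v^i,\tilde v^i)$, of degree less than $k$ in each. Substitute the random values of these coordinates one at a time. Call a coordinate \emph{critical} if its substitution turns one of the polynomials from nonzero into identically zero. Whatever the earlier values, this has probability at most $mk/R$.

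No coordinate occurs in all $m$ polynomials, because $v^i_u$ is absent from $\Delta(w^{i,u})$ and $\tilde v^i_u$ is absent from all the others. Hence all $m$ values can vanish only if at least \emph{two} coordinates are critical. This has probability at most
\[
\binom{2m}{2}\Big(\frac{mk}{R}\Big)^2\le2m^4k^2R^{-2}.
\]
By independence over $i$,
\[
\E R^{-2|I|}\le(R^{-2}+2m^4k^2R^{-2})^r\le(3m^4k^2)^rG^{-2},
\]
and \eqref{key} follows from \eqref{piece}.

For an unsatisfiable formula, apply \eqref{key} to $\mu_p$ and average over $p$. By \eqref{atoms} and $q=G^{10d}$, the last term contributes at most $5\cdot2^b\sqrt{2b}\,G^{-d}\|x\|_1$, which is at most $G^{-2}\|x\|_1$ for large $\ell$. In view of \eqref{sizes},
\begin{equation}\label{no}
\E|\psi(x)|\le G^{-2+o(1)}\|x\|_1\qquad\text{for all }x\in E .
\end{equation}

\medskip\noindent\emph{Step 5: $G^5$ samples suffice.}
The slices give a second formula for $\psi$, whose coefficients have small variance. Expand each factor of $Z(P)$ using $z=\sum_uz_u$, and consider the term that selects $u_i$ in factor $i$. By the invariance of $z_{u_i}$, that factor involves only the values $P(w^{i,u})$ with $u\ne u_i$. All these points have coordinate $u_i$ equal to $v^i_{u_i}$. The term is therefore a function of $P|_\sigma$ for the slice $\sigma=((u_i,v^i_{u_i}))_i$. By (d),
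\[
\psi(x)=\sum_{\sigma,S}f(\sigma,S)\,x_{\sigma,S}\qquad(x\in E),
\]
where, for $\sigma=((u_i,\gamma_i))_i$,
\[
f(\sigma,S)=(mR)^r\prod_{i=1}^r\one[v^i_{u_i}=\gamma_i]\;
z_{u_i}\Big(Y_i+\sum_{u\ne u_i}\theta^i_u\big(S^i_p(w^{i,u})\big)\Big).
\]
We use this formula to extend $\psi$ to $\R^N$. The indicators all equal $1$ with probability $R^{-r}$, independently of the $Y_i$. Hence \eqref{z1} gives, for every $(\sigma,S)$,
\begin{equation}\label{variance}
\E f(\sigma,S)^2\le m^{2r}G,\qquad |f(\sigma,S)|\le m^rG^3 .
\end{equation}

Let $s=G^5$. Take independent copies $\psi_1,\dots,\psi_s$ of $\psi$, with coefficients $f_1,\dots,f_s$, and set
\[
Tx=\frac{192}{s\zeta}\big(\psi_j(x)\big)_{j=1}^s .
\]
This matrix is rational, has entries of size at most $G^{O(1)}$, and can be sampled in time $2^{o(\ell)}$. If the formula is satisfiable, \eqref{yes} and Chebyshev's inequality give $\|Tx^{\rm sat}\|_1\ge96$ with probability at least $1-4/(s\zeta^2)=1-o(1)$. This is the first case of \eqref{gap}.

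For the second case, let $\epsilon_j$ be independent random signs and take suprema over $x\in E$ with $\|x\|_1\le1$. Symmetrization, followed by the contraction principle for the $1$-Lipschitz function $|\cdot|$ \cite[Section 11.3]{BLM}, gives
\begin{align*}
\E\sup_x\sum_j\big(|\psi_j(x)|-\E|\psi(x)|\big)
&\le2\,\E\sup_x\sum_j\epsilon_j|\psi_j(x)|\\
&\le2\,\E\sup_x\sum_j\epsilon_j\psi_j(x)\\
&\le2\,\E\max_{\sigma,S}\Big|\sum_j\epsilon_jf_j(\sigma,S)\Big| .
\end{align*}
We use Bernstein's maximal inequality \cite[Chapter 2]{BLM}. It states that if each of at most $N$ variables is a sum of $s$ independent centered terms, of variance at most $c_1$ and absolute value at most $c_2$, then their expected maximum modulus is at most $\sqrt{2sc_1\ln(2N)}+c_2\ln(2N)$. Here $\ln(2N)\le\ell=G^{o(1)}$. By \eqref{no} and \eqref{variance},
\[
\E\|T\|_E\le G^{o(1)}\Big(G^{-2}+\sqrt{G/s}+G^3/s\Big)=s^{-2/5+o(1)} .
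\]
Markov's inequality completes the proof of \eqref{gap}.

\medskip\noindent\emph{Step 6: the two bases and the missing pixels.}
Write $\rho=s^{-2/5+\varepsilon}\ge1/s$. Let $\Pi$ be the orthogonal projection onto $E$, and define $B:\R^N\to\R^{s+N}$ by
\[
Bx=(sT\Pi x,\ x-\Pi x).
\]
Let $L\ge4$ be the least power of $4$ with $L\ge\|B^*B\|_{1\to1}$. Let $Q$ repeat each entry of a vector in $\R^{s+N}$ exactly $L$ times and divide by $L$. Then $Q$ preserves $\ell^1$ norms and $Q^*Q=\mathrm{Id}/L$. Put $C=QB$.

On $\cH_0=\R^N\oplus\R^{(s+N)L}$, the map $J(x,v)=(-C^*v,Cx)$ is skew-symmetric. Therefore $\Psi=(\mathrm{Id}-J)(\mathrm{Id}+J)^{-1}$ is a rational orthogonal matrix. For $\xi\in\R^s$, let
\[
y_\xi=(0,\,2Q(s\xi,0)),\qquad
F(\xi)=\min_{h_1+h_2=y_\xi}\ \|h_1\|_1+\|\Psi h_2\|_1 .
\]
Every decomposition of $y_\xi$ has $h_2=(\mathrm{Id}+J)(x,v)$ for some $(x,v)$, and then
\begin{align*}
h_1&=(-x+C^*v,\ 2Q(s\xi,0)-v-Cx),\\
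\Psi h_2&=(x+C^*v,\ v-Cx).
\end{align*}
Subtracting the first components and adding the second, we find
\[
\|h_1\|_1+\|\Psi h_2\|_1\ge2\big(\|x\|_1+\|x-\Pi x\|_1+s\|\xi-T\Pi x\|_1\big).
\]
Since $\|\xi\|_1\le\|T\|_E(\|x\|_1+\|x-\Pi x\|_1)+\|\xi-T\Pi x\|_1$, it follows that
\begin{equation}\label{Fno}
\|\xi\|_1\le\rho F(\xi)\quad\text{for all }\xi,\text{ provided }\|T\|_E\le\rho .
\end{equation}
If instead we take $x\in E$, $\xi=Tx$ and $v=Cx$, then both second components vanish and $\|C^*v\|_1=\|B^*Bx\|_1/L\le\|x\|_1$. Thus
\begin{equation}\label{Fyes}
F(Tx)\le4\|x\|_1\qquad(x\in E).
\end{equation}

To make the bases incoherent, let $V$ be the least power of $4$ that is at least $\max\{s^2,(\dim\cH_0+1)^{1/\varepsilon}\}$. Let $W_0$ be the normalized Walsh--Hadamard matrix of order $V$. The matrix $W=W_0\otimes W_0$ has entries $\pm1/V$ and fixes $c=\sum_{j=1}^Ve_j\otimes e_j$, where the $e_j$ are the coordinate vectors. With $\eta=s/\sqrt{LV}\le1/2$, define
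\begin{gather*}
\cH=(\cH_0\otimes\R^{V^2})\oplus\R^{V^2},\qquad \Phi_1=\mathrm{Id},\qquad \Phi_2=(\Psi\otimes W)\oplus W,\\
\cH_M=\big\{(y_\xi\otimes c/V)\oplus\big((1-\eta^2)\xi,0\big):\xi\in\R^s\big\}.
\end{gather*}
Let $\Lambda_1$ consist of the first $s$ coordinates of the last summand, and let $\Lambda_2=\emptyset$. We write $h=h'\oplus h''$ for $h\in\cH$.

The least value of $\|h_1'\|_1+\|(\Psi\otimes W)h_2'\|_1$ subject to $h_1'+h_2'=y_\xi\otimes c/V$ is again $F(\xi)$. For one inequality, tensor a decomposition of $y_\xi$ with $c/V$. For the other, apply $\mathrm{Id}\otimes c^{\mathsf T}$. This map is an $\ell^1$ contraction, sends $y_\xi\otimes c/V$ to $y_\xi$, and intertwines $\Psi\otimes W$ with $\Psi$.

We check \eqref{promise}. The entries of $\Phi_2$ are at most $1/V$ in absolute value and $n\le V^{2+\varepsilon}$, which gives the second bound. Also,
\begin{equation}\label{flat}
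\|\one_{\Lambda_1}h''\|_1\le\frac sV\|Wh''\|_1\le\frac1s\|Wh''\|_1,
\end{equation}
so $\kappa_{\rm sep}\le1/s$. Since $\|y_\xi\otimes c/V\|_1=2s\|\xi\|_1$, we have $\kappa_1\le1/(2s)$. Finally, $\kappa_2=0$.

Suppose $\|T\|_E\le\rho$, and let $h_1+h_2$ be the element of $\cH_M$ with parameter $\xi$. By \eqref{flat} and \eqref{Fno},
\begin{align*}
\|\one_{\Lambda_1}h_1\|_1&\le\|\xi\|_1+\frac1s\|Wh_2''\|_1\\
&\le\rho\big(F(\xi)+\|Wh_2''\|_1\big)\le\rho\big(\|\Phi_1h_1\|_1+\|\Phi_2h_2\|_1\big),
\end{align*}
which is case (i).

Suppose $\|T\|_E\ge48$. Choose $x\in E$ with $\|x\|_1=1$ such that $\xi=Tx$ has $\|\xi\|_1\ge48$. Take $h_1''=((1-\eta^2)\xi,0)$ and $h_2''=0$, and take an optimal decomposition in the first summand. The coefficients on $\Lambda_1$ have mass at least $36$, and by \eqref{Fyes} the others have mass at most $4$. This is case (ii).

The space $\cH_M$ is spanned by $s$ rational vectors with disjoint supports, each of rational length $\sqrt{4\eta^2+(1-\eta^2)^2}=1+\eta^2$. One rational Householder reflection on each support turns $\cH_M$ into the span of $s$ coordinate vectors. Applying the same change of coordinates to both bases leaves all the quantities in the theorem unchanged.

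For fixed $\varepsilon$, the numbers $L$, $V$ and $n$ are $2^{o(\ell)}$, and rational linear algebra produces the input in time $2^{o(\ell)}$. A polynomial-time algorithm distinguishing (i) from (ii), repeated to reduce its error, would therefore decide the formula with bounded error in time $2^{o(\ell)}$. This contradicts the hypothesis.
\end{proof}

The examples above have $s=n^{o(1)}$ and use specially constructed bases, so they give no bound that is a power of $n$ and none for a particular pair such as shearlets and cosines. Under the hypothesis, the best exponent of $s$ for polynomial-time approximation of the joint concentration lies between $2/5$ and $1/2$; we do not determine its exact value.

\section*{Acknowledgement}
Several ingredients of the proof are adapted from earlier work. Reading a variable along a random line of its multilinear extension is a technique from two-prover proof systems \cite{FL}, and signed measures with consistent marginals appear in \cite{DKRS}. The removal of pieces in Step 4 is an affine version of the decomposition in \cite{GLMWZ}. The sampling in Step 5 follows the empirical method for subspaces of $L^1$ \cite{Sch,Ta}. The character sum in Step 1 is a classical matrix Gauss sum.

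\end{document}
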